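\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pc}{P_{\mathfrak c}}
\newcommand{\Ps}{P_{\mathfrak s}}
\newcommand{\eo}{\mathbf{e}_1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\hgt}{ht}

\title[A Kolmogorov Barrier, and Parameterizing Manifolds]{A Kolmogorov Barrier for Navier--Stokes Flows with Locally Analytic Forcing, and Finite-Horizon Parameterizing Manifolds That Cross It}
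\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare linear and nonlinear model reduction for the incompressible Navier--Stokes equations in dimension $d=2$ or $3$, in a smooth bounded domain with no-slip boundary or on a flat torus. The viscosity is any positive number. The force is independent of time and real analytic in some ball. The flows to be approximated are the strong solutions issued from a small $H^1$-ball of initial data, observed over a window $[t_1,t_2]$ with $t_1>0$.

We prove that every $m$-dimensional linear reduced space, even one that varies with time, leaves a worst-case mean-square error of at least $\exp(-Cm^{1/d})$. The exponent $1/d$ is sharp when the boundary and the force are analytic. In contrast, a Lipschitz parameterizing manifold over the first $m$ Stokes modes, and the reduced system built on it, have error at most $\exp(-cm^{2/d})$ for large $m$. No continuous encoding by $m$ numbers improves the exponent $2/d$. In the analytic case, slaving the high modes to the low ones thus reduces the required dimension to the order of its square root.

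The lower bound rests on a rank estimate for holomorphic kernels, applied to flows that stay close, in complex space, to an exact solution with a pole.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Most reduced models used to simulate or control fluid flows are linear, in the sense that the state is sought in a space of dimension $m$. This space may be spanned by eigenfunctions, by the modes of a proper orthogonal decomposition (POD), or by selected snapshots. The alternative is to keep $m$ low modes as unknowns and to express the others as a nonlinear function of them. This is the principle of approximate inertial manifolds \cite{FMT,DT} and of parameterizing manifolds (PMs) \cite{CL,CLM}.

Chekroun and Liu \cite{CL} call a graph over the low modes a \emph{finite-horizon PM} if, in mean square over a time window, it predicts the high modes better than the zero function does. The ratio of the two squared errors is the \emph{parameterization defect}. They bound the error of PM-based suboptimal controllers in terms of this defect and of the high-mode energy. They prove that PMs exist near a trivial steady state, and their computations on a Burgers-type equation show large gains over Galerkin truncation.

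This leaves a basic question. \emph{Does slaving achieve anything that a better linear basis could not?} For the Stokes equations it does not: an affine space spanned by eigenfunctions already has the optimal order of accuracy. For the Navier--Stokes equations, even the advantage over eigenfunctions has been debated since the early 1990s \cite{HR,JMT}. To answer the question one needs a lower bound valid for all subspaces, that is, for the Kolmogorov width. Such bounds are known for transport and wave problems with discontinuous solutions \cite{OR,GU}, where they are called the Kolmogorov barrier; see the survey \cite{HPU}. For holomorphic solution maps and for viscous flows, the published estimates known to us go the other way \cite{CD,RPSRS}.

We answer the question for strong solutions in dimension $d\in\{2,3\}$, in any smooth bounded domain or flat torus and at any positive viscosity. The force is assumed independent of time and real analytic in some ball. It may for instance be zero, band-limited, or supported in an actuator region that misses a ball. For the flows issued from a small ball of initial data, observed after a positive time, we show the following.
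\begin{itemize}
\item Every linear reduced space of dimension $m$ has worst-case error at least $e^{-Cm^{1/d}}$. This exponent is attained if the boundary and the force are analytic (Theorem \ref{T:lin}).
\item A PM over $m$ Stokes modes has error at most $e^{-cm^{2/d}}$ for large $m$, and this exponent is optimal (Theorem \ref{T:pm}).
\end{itemize}
In the analytic case, an accuracy $\epsilon$ therefore requires about $|\log\epsilon|^{d}$ basis functions, but only about $|\log\epsilon|^{d/2}$ resolved modes on a PM. The barrier is caused by the nonlinearity alone, and is present however small the Reynolds number is.

The new result is the lower bound. The manifold is obtained by adapting to a finite horizon an argument that Pinto de Moura and Robinson \cite{PR} gave for attractors, building on \cite{FMT,Ku}. Its optimality follows from the Borsuk--Ulam argument of \cite{DHM} and the Dirichlet quotients of \cite{BT}.

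The mechanism behind the lower bound is that of the transport barrier, moved into complex space. A family of functions with a moving singularity has a large linear span. Complex singularities of viscous flows are discussed in \cite{BFPRT}, and complex solutions that blow up were constructed in \cite{LS}. We do not determine the nature of any singularity. We only trap one near a complex hyperplane whose position and slope can be prescribed. A general rank estimate shows that this rough information suffices.

Our statements are asymptotic in $m$, and the constants are not tracked. They concern open sets of initial data, not the global attractor. The PM interpolates finitely many snapshots and is not given by a closed formula.

Section \ref{S:frame} fixes the setting. Section \ref{S:main} states the results and constructs the PM. The rank estimate is proved in Section \ref{S:rank}. Section \ref{S:pole} studies solutions close to an exact solution with a pole, and Section \ref{S:real} produces such solutions in the given domain. These ingredients are combined in Section \ref{S:proof}.

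\section{The Navier--Stokes Equations, and Functional Framework}\label{S:frame}

Let $d\in\{2,3\}$, and let $\Omega$ be a bounded domain of $\R^d$ with smooth boundary, or a flat $d$-torus. We consider
\begin{equation}\label{NS}
\partial_ty-\nu\Delta y+y\cdot\nabla y+\nabla p=f,\qquad \dv y=0,\qquad y|_{\partial\Omega}=0 .
\end{equation}
On the torus, $y$ and $f$ have zero mean. By rescaling we take $\nu=1$.

Let $\cH$ be the usual space of solenoidal $L^2$ fields, with norm $\|\cdot\|$. Let $A$ be the Stokes operator, $V=D(A^{1/2})$, and $B(y,w)$ the Leray projection of $y\cdot\nabla w$. We denote by $S(t)y_0$ the strong solution with datum $y_0$. The projector onto the first $m$ eigenfunctions of $A$ is $\Pc$, and $\Ps=\mathrm{Id}-\Pc$. The eigenvalues satisfy $\lambda_m\asymp m^{2/d}$ \cite{Me}, and \cite{CF}
\begin{equation}\label{bil}
\|y\|_{H^2}\le C\|Ay\|,\qquad \|B(y,w)\|+\|B(w,y)\|\le C\|Ay\|\,\|w\|_V .
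\end{equation}

\medskip
\noindent{\bf Standing Hypothesis.} {\it The force $f\in L^2(\Omega)^d$ is independent of time and real analytic in some open ball contained in $\Omega$. A window $I=[t_1,t_2]$ with $0<t_1<t_2$ is given, as well as a datum $\bar y\in V$ whose strong solution exists on $[0,t_2]$.}
\medskip

The last condition is automatic when $d=2$.

We shall use complex data and complex times. Put $\Sigma(T)=\{0<|t|<T,\ |\arg t|<\pi/4\}$. The contraction argument for local existence does not use the energy identity, and it gives the following standard fact; see \cite[Chap.~3]{He} and \cite[Chap.~12]{CF}.
\begin{itemize}
\item[(F1)] For each $\rho>0$ there is $T_\rho>0$ such that $(y_0,t)\mapsto S(t)y_0\in V$ is holomorphic and bounded for complex data with $\|y_0\|_V<\rho$ and for $t\in\Sigma(T_\rho)$.
\end{itemize}
Composing such maps along the trajectory of $\bar y$ shows that every sufficiently small real open ball $\cV\subset V$ centered at $\bar y$ has the next two properties.
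\begin{itemize}
\item[(F2)] The map $S$ is holomorphic and bounded on $\cV^{\CC}\times\mathcal O$. Here $\cV^\CC$ is the concentric complex ball of twice the radius, and $\mathcal O\subset\CC$ is a connected open set containing $(0,t_2]$ and a sector $\Sigma(T)$.
\item[(F3)] The solutions issued from $\cV$ satisfy $\int_0^{t_2}\|Ay\|^2\dd t+\sup_I\|Ay\|\le C$.
\end{itemize}
We fix such a ball. The constants $c,C>0$ may depend on $\Omega,\nu,f,I,\cV$, but never on $m$.

We need one form of the two-constants theorem. Recall that $\log\|F\|$ is plurisubharmonic whenever $F$ is a holomorphic map into a Hilbert space.

\begin{lem}\label{L:prop}
Let $\mathcal G\subset\CC^k$ be open and connected, $\mathcal K\subset\mathcal G$ compact, and $J\subset\mathcal G\cap\R^k$ a closed cube. There is $C>0$ such that every plurisubharmonic $\varphi\le0$ on $\mathcal G$ satisfies
\[
\frac1{|J|}\int_J\varphi\ \ge\ C\sup_{\mathcal K}\varphi .
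\]
\end{lem}

\begin{proof}
The sub-mean inequality along a chain of balls gives $\sup_{\mathcal B}\varphi\ge C_{\mathcal B}\sup_{\mathcal K}\varphi$ for every ball $\mathcal B\Subset\mathcal G$. After subdividing $J$, we may assume that $\mathcal G$ contains the product of the closed upper half-discs whose diameters are the doubled edges of $J$. Take $\mathcal B$ compactly inside this product. The Poisson inequality in each variable gives $\varphi\le c\int_J\varphi$ on $\mathcal B$.
\end{proof}

\section{Linear Reduction Versus Finite-Horizon Parameterizing Manifolds}\label{S:main}

\subsection{Main results}

The Standing Hypothesis is in force throughout, and $\cV$ is the ball fixed above.

\begin{thm}\label{T:lin}
{\rm(i)} There is $C>0$ such that, for every $m\ge1$ and every measurable family of subspaces $E(t)\subset\cH$ with $\dim E(t)\le m$,
\begin{equation}\label{barrier}
\sup_{y_0\in\cV}\int_I\dist\bigl(S(t)y_0,E(t)\bigr)^2\dd t\ \ge\ e^{-Cm^{1/d}} .
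\end{equation}

{\rm(ii)} Suppose also that $\partial\Omega$ is analytic or empty, and that $f$ is analytic on $\overline\Omega$. Then there are subspaces $E_m$ with $\dim E_m\le m$ such that $\dist(S(t)y_0,E_m)\le Ce^{-cm^{1/d}}$ on $\cV\times I$.
\end{thm}

\begin{thm}\label{T:pm}
For all large $m$ there is a $1$-Lipschitz map $h_m:\Pc\cH\to\Ps\cH$, with values in a bounded subset of $D(A)$ independent of $m$, such that the following holds for every solution $y$ issued from $\cV$.

{\rm(i)} For $t\in I$ one has $\|\Ps y(t)-h_m(\Pc y(t))\|\le e^{-cm^{2/d}}$.

{\rm(ii)} The solution of the $m$-dimensional reduced system
\begin{equation}\label{red}
\dot z+Az+\Pc B\bigl(z+h_m(z),z+h_m(z)\bigr)=\Pc f,\qquad z(t_1)=\Pc y(t_1),
\end{equation}
exists on $I$ and satisfies $\|y-z-h_m(z)\|\le e^{-cm^{2/d}}$ there.

The exponent $2/d$ is optimal: for every $t\in I$, every continuous $\mathsf E:\cH\to\R^m$ and every map $\mathsf D:\R^m\to\cH$,
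\begin{equation}\label{opt}
\sup_{y_0\in\cV}\bigl\|S(t)y_0-\mathsf D(\mathsf E(S(t)y_0))\bigr\|\ \ge\ e^{-Cm^{2/d}} .
\end{equation}
\end{thm}

Put $\|\cdot\|_\alpha=\|A^\alpha\cdot\|$. The parameterization defect of \cite[Def.~3.1]{CL}, over the window $I$, is
\[
Q_m(y_0)=\frac{\int_I\|\Ps y-h_m(\Pc y)\|_\alpha^2\dd t}{\int_I\|\Ps y\|_\alpha^2\dd t},\qquad y(t)=S(t)y_0 .
\]
We set $Q_m=\infty$ if the denominator vanishes. Since $Q_m$ is a ratio, both theorems are needed to estimate it.

\begin{cor}\label{C:defect}
Let $0\le\alpha<1$. There is $c>0$ such that the open set $\{y_0\in\cV:Q_m(y_0)<e^{-cm^{2/d}}\}$ meets any given open ball in $\cV$, for all sufficiently large $m$.
\end{cor}

No smallness of the data, spectral gap or non-resonance condition is involved.

\begin{rem}
On a torus, consider a closure in which the high modes are driven only by the interactions of the low modes, as for the manifolds $h^{(1)}_\lambda$ and $h^{(2)}_\lambda$ of \cite{CL}. It involves wave numbers up to twice the cutoff. Its graph thus lies in a subspace of dimension $O(m)$ and is subject to \eqref{barrier}. Such closures can improve constants, but not the exponent.
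\end{rem}

\begin{rem}
The bound \eqref{barrier} applies to any controlled version of \eqref{NS} for which the zero control is admissible. The proof of Theorem \ref{T:pm}(i)--(ii) uses only uniform bounds on the solutions. It is therefore uniform over time-independent controls for which these bounds are uniform, with $h_m$ depending on the control. We make no claim for time-dependent controls.
\end{rem}

\subsection{Proofs of Theorem \ref{T:pm} and Corollary \ref{C:defect}}

\begin{proof}[Proof of Theorem \ref{T:pm}]
{\bf Step 1.} Let $w=y_1-y_2\not\equiv0$ be the difference of two solutions issued from $\cV$, possibly shifted in time. By \eqref{bil} and (F3), $\dot w+Aw=N$ with $\|N\|\le g\|w\|_V$ and $\int g^2\le C$. The Dirichlet quotient $q=\|w\|_V^2/\|w\|^2$ satisfies
\[
\dot q=\frac{2\langle N,(A-q)w\rangle-2\|(A-q)w\|^2}{\|w\|^2}\le\tfrac12g^2q,
\qquad
\Bigl|\frac{\mathrm d}{\mathrm dt}\log\|w\|+q\Bigr|\le\tfrac12(q+g^2).
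\]
Hence $q(t)\le Cq(s)$ for $s\le t$, the difference never vanishes, and
\begin{equation}\label{dq}
C^{-1}e^{-Cq(0)}\|w(0)\|\le\|w(t)\|\le Ce^{-c\,t\,q(t)}\|w(0)\| .
\end{equation}

{\bf Step 2.} Let $\mathcal S=\{S(t)y_0:y_0\in\cV,\ t\in I\}$. Each point of $\mathcal S$ has a past of length $t_1$. If the difference $w$ of two distinct points satisfies $\|\Ps w\|\ge\|\Pc w\|$, then its Dirichlet quotient is at least $\lambda_{m+1}/2$. By \eqref{dq} it then satisfies $\|w\|\le\varrho_m:=Ce^{-c\lambda_{m+1}}$.

Choose a maximal subset $\mathcal S_m\subset\mathcal S$ with mutual distances greater than $\varrho_m$. It is finite by (F3), and it is the graph of a $1$-Lipschitz map over $\Pc\mathcal S_m$. Extend this map by Kirszbraun's theorem, and compose it with the metric projection onto the convex hull of $\Ps\mathcal S_m$. This defines $h_m$. Every $y\in\mathcal S$ is within $\varrho_m$ of $\mathcal S_m$, so $\|\Ps y-h_m(\Pc y)\|\le2\varrho_m$. This proves (i).

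{\bf Step 3.} Put $e=z-\Pc y$ and $\tilde y=z+h_m(z)$. Then $\|\tilde y-y\|\le2\|e\|+2\varrho_m$. As long as $\lambda_m\|e\|\le1$, the field $\tilde y$ is bounded in $D(A)\subset L^\infty$, and
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|e\|^2+\|e\|_V^2=\int_\Omega(\tilde y\otimes\tilde y-y\otimes y):\nabla e\le C(\|e\|+\varrho_m)\|e\|_V .
\]
Gronwall's inequality gives $\|e\|\le C\varrho_m$. For large $m$ the condition $\lambda_m\|e\|\le1$ therefore persists on $I$, and (ii) follows.

{\bf Step 4.} Consider the $V$-sphere, of half the radius of $\cV$, in the span of the first $m+1$ eigenfunctions. By the Borsuk--Ulam theorem it contains $\xi$ with $\mathsf E(S(t)(\bar y+\xi))=\mathsf E(S(t)(\bar y-\xi))$. For these two solutions $q(0)\le\lambda_{m+1}$ and $\|w(0)\|\ge c\lambda_{m+1}^{-1/2}$. The first inequality in \eqref{dq} gives \eqref{opt}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:defect}]
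Interpolate Theorem \ref{T:pm}(i) with the bounds in $D(A)$. The numerator of $Q_m$ is then at most $Ce^{-c(1-\alpha)m^{2/d}}$ on all of $\cV$. Apply Theorem \ref{T:lin}(i) with $E(t)=\Pc\cH$ to a small ball inside the given one. The denominator is at least $ce^{-Cm^{1/d}}$ at some point of it. Numerator and denominator are continuous in $y_0$, which gives openness.
\end{proof}

The rest of the article proves Theorem \ref{T:lin}.

\section{The Numerical Rank of a Holomorphic Kernel}\label{S:rank}

On a ball of $\CC^d\times\CC^d$, the kernel $e^{n\,x\cdot a}$ has about $n^d$ singular values above $e^{-Cn}$. We show that a holomorphic factor of small exponential size cannot destroy this, even though it may have many zeros. The points are selected by sliding paraboloids, a device from elliptic regularity theory \cite{Sa}. In this section gradients and Hessians are real, and $\mathcal B_r$ is the closed ball of radius $r$ in $\CC^{2d}=\R^{4d}$.

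\begin{lem}\label{L:rank}
Let $\Phi(x,a)$ be a smooth real function near $0\in\CC^d\times\CC^d$, with $\nabla_x\nabla_a\Phi(0)$ invertible. For every sufficiently small $r$ there are $\eps_0,c,C>0$ with the following property. Let $n\ge C$, and let $\sigma$ be holomorphic near $\mathcal B_r$, with
\[
\sup_{\mathcal B_r}|\sigma|\le1,\qquad \sup_{\mathcal B_{r/20}}|\sigma|\ge e^{-\eps_0n}.
\]
Let $K$ be any function with $|K|=e^{n\Phi}|\sigma|$. Then there are $N\ge cn^d$ points $(x_j,a_j)\in\mathcal B_{r/5}$ such that
\begin{equation}\label{rank}
\max_i\Bigl|\sum_jc_jK(x_i,a_j)\Bigr|\ge e^{-Cn}\max_j|c_j|\qquad\text{for all }(c_j)\in\CC^N .
\end{equation}
\end{lem}

\begin{proof}
Take $r$ so small that, on $\mathcal B_r$,
\[
\|D^2\Phi\|\le b,\qquad |\nabla_x\Phi(x,a)-\nabla_x\Phi(x,\tilde a)|\ge b'|a-\tilde a|
\]
for some $b,b'>0$. Put $\rho=r/20$ and $\eps_0=\gamma\rho^2$, where $\gamma\in(0,\frac12]$ is fixed in Step 2. The function $\varphi=n^{-1}\log|\sigma|\le0$ is subharmonic.

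{\bf Step 1: contact points.} For $v\in\mathcal B_\rho$, let $z(v)$ maximize $\varphi(z)-\gamma|z-v|^2$ over $\mathcal B_r$. Comparison with a point of $\mathcal B_\rho$ where $\varphi\ge-\eps_0$ gives
\[
|z(v)|\le4\rho,\qquad\varphi(z(v))\ge-5\gamma\rho^2 .
\]
The paraboloid $P_v(z)=\varphi(z(v))+\gamma|z-v|^2-\gamma|z(v)-v|^2$ lies above $\varphi$ and touches it at $z(v)$. By the sub-mean inequality, the average of $P_v-\varphi\ge0$ over the ball of radius $h\le16\rho$ about $z(v)$ is at most $\gamma h^2$.

Let $0<h\le8\rho$ with $h\ge|z(v)-z(\tilde v)|$. Use this bound for $v$ with radius $h$, and for $\tilde v$ with radius $2h$. The average of $|P_v-P_{\tilde v}|$ over the first ball is then at most $C\gamma h^2$. But $P_v-P_{\tilde v}$ is affine, with gradient $2\gamma(\tilde v-v)$. Letting $h$ decrease to $|z(v)-z(\tilde v)|$, we get
\begin{equation}\label{lip}
|v-\tilde v|\le C_d\,|z(v)-z(\tilde v)|,
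\end{equation}
where $C_d$ depends only on $d$.

{\bf Step 2: slopes.} Write $z(v)=(x(v),a(v))$, and put
\[
\Phi_1=\Phi-(b+1)|x|^2,\qquad p(v)=\nabla_x(\Phi_1+P_v)(z(v)).
\]
The Hessian of $\Phi_1+P_v$ in $x$ is at most $-\mathrm{Id}$. Hence, whenever $(x,a(v))\in\mathcal B_r$,
\begin{equation}\label{peak}
(\Phi_1+\varphi)(x,a(v))\le(\Phi_1+\varphi)(z(v))+p(v)\cdot(x-x(v))-\tfrac12|x-x(v)|^2 .
\end{equation}
Moreover
\[
|p(v)-p(\tilde v)|\ge b'|a(v)-a(\tilde v)|-C|x(v)-x(\tilde v)|-2\gamma|v-\tilde v| .
\]
Fix $\gamma$ with $4\gamma C_d\le b'$. Together with \eqref{lip} this yields
\begin{equation}\label{sep}
|v-\tilde v|\le C\bigl(|x(v)-x(\tilde v)|+|p(v)-p(\tilde v)|\bigr).
\end{equation}

{\bf Step 3: a diagonally dominant matrix.} Let $C_*$ be a large constant. The ball $\mathcal B_\rho\subset\R^{4d}$ contains $cn^{2d}$ points with mutual distances at least $C_*n^{-1/2}$, where $c$ depends on $C_*$. The slopes $p(v)$ lie in a bounded subset of $\R^{2d}$, which is covered by $Cn^d$ balls of radius $n^{-1/2}$. One of these balls, with center $p_0$, contains the slopes of $N\ge cn^d$ of the points. Let $(x_j,a_j)$ be their contact points. By \eqref{sep},
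\[
\sqrt n\,|x_i-x_j|\ge C_*/C-2\qquad(i\ne j).
\]
Define
\[
w_i=e^{-n((b+1)|x_i|^2+p_0\cdot x_i)},\qquad H_{ij}=\frac{w_iK(x_i,a_j)}{w_jK(x_j,a_j)} .
\]
Then $H_{jj}=1$, and \eqref{peak} gives $|H_{ij}|\le\exp\bigl(\sqrt n|x_i-x_j|-\frac n2|x_i-x_j|^2\bigr)$. For $C_*$ large, the off-diagonal row sums of $|H_{ij}|$ are at most $\frac12$. Thus $H^{-1}$ has norm at most $2$ on $\ell^\infty$. Since $e^{-Cn}\le w_j\le e^{Cn}$ and $|K(x_j,a_j)|\ge e^{-Cn}$, we obtain \eqref{rank}.
\end{proof}

\section{Solutions Near a Pole: Continuation and Taylor Coefficients}\label{S:pole}

From now on $x=(x_1,x')\in\CC\times\CC^{d-1}$. To eliminate the pressure, set
\[
\cN(y)=\Delta^2y-\partial_t\Delta y-(\Delta-\nabla\dv)(y\cdot\nabla y).
\]
Solutions of \eqref{NS} satisfy $\cN(y)=-(\Delta-\nabla\dv)f$. The operator $\cN$ is covariant under complex rigid motions.

Let $\nabla^\perp=(-\partial_2,\partial_1)$, with a third component $0$ if $d=3$. A direct computation shows that the Jeffery--Hamel flow
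\begin{equation}\label{model}
y^*=\nabla^\perp\frac{6x_2}{x_1}=\Bigl(-\frac6{x_1},-\frac{6x_2}{x_1^2}\Bigr),\qquad p^*=-\frac{12}{x_1^2},
\end{equation}
is a steady unforced solution for $x_1\ne0$. In particular $\cN(y^*)=0$.

We treat $x_1$ as an evolution variable. Given $\Theta>0$, let $W=W[y]$ be the vector with entries $\partial_x^\alpha y$ for $|\alpha|=3$ and $\Theta\,\partial_x^\alpha y$ for $|\alpha|\le2$. Every holomorphic field $y$ satisfies
\begin{equation}\label{first}
\partial_1W=\mathcal DW+\mathcal F(W)+\iota\,\cN(y),\qquad \mathcal D=\sum_{j\ge2}\mathsf A_j\partial_j+\Theta^{-1}\mathsf A_0\partial_t .
\end{equation}
Here $\mathcal F$ is a quadratic polynomial, $\iota$ inserts a vector in the slot of $\partial_1^3y$, and the $\mathsf A_j$ are constant matrices independent of $\Theta$. Indeed, the $x_1$-derivative of an entry of order at most $2$ is a multiple of another entry. Every fourth derivative other than $\partial_1^4y$ is an $x'$-derivative of an entry of order $3$. Finally, $\partial_1^4y$ is read off from the definition of $\cN$.

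Let $c_0\ge1$ bound the $\ell^1$ operator norms of the $\mathsf A_j$, and fix the absolute constant $R=32c_0$. Given $t_0$ and $\tau_0>0$, put
\[
D_\theta=\bigl\{(x',t):\max_{j\ge2}|x_j|\le\theta R,\ |t-t_0|\le\theta\tau_0\bigr\},\qquad D=\{|x_1-i|\le\tfrac14\}\times D_1 .
\]
We say that a field $y$, holomorphic near $D$, is \emph{$\eta$-close to the pole} if $|y-y^*|\le\eta$ on $D$, and $\cN(y)$ extends holomorphically near $\{|x_1-i|\le3\}\times D_1$ with modulus at most $\eta$ on that set.

\begin{prop}\label{P:pole}
For $\tau_0>0$ and $0<\eps<\frac1{10}$ there are $\eta,C>0$ such that every $y$ that is $\eta$-close to the pole has the following properties.

{\rm(a)} If $|z_0-i|\le\frac18$, then $y$ continues holomorphically to $\{|x_1-z_0|<|z_0|-\eps\}\times D_{1/2}$, where $|y|\le C$.

{\rm(b)} For every integer $L\ge C$ there is $n\in(L,2L+4]$ with
\[
\sup_{D_{1/4}}\frac{|\partial_1^ny(i,\cdot)|}{n!}\ge e^{-5\eps n}.
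\]
\end{prop}

\begin{proof}
We use Ovsyannikov's method. Take $\Theta=32c_0/\tau_0$. For a power series $Z=\sum Z_{\beta,j}\,x'^\beta(t-t_0)^j$, put
\[
\|Z\|_\theta=\sum|Z_{\beta,j}|_{\ell^1}(\theta R)^{|\beta|}(\theta\tau_0)^j .
\]
These norms are submultiplicative. Coefficient by coefficient, $e^{z\mathcal D}$ is majorized by the translation $\exp\bigl(c_0|z|(\sum_{j\ge2}\partial_j+\Theta^{-1}\partial_t)\bigr)$. Therefore
\begin{equation}\label{ovs}
\|e^{z\mathcal D}Z\|_{\theta-|z|/32}\le\|Z\|_\theta .
\end{equation}

Let $W^*=W[y^*]$. For a holomorphic field $v$ with $\cN(v)=g$, the difference $Z=W[v]-W^*$ satisfies, along any path starting at $z_0$,
\begin{equation}\label{duh}
Z(z)=e^{(z-z_0)\mathcal D}Z(z_0)+\int_{z_0}^ze^{(z-\xi)\mathcal D}\bigl[\mathcal F(W^*+Z)-\mathcal F(W^*)+\iota g\bigr](\xi)\dd\xi .
\end{equation}
For $\eps\le|\xi|\le4$ and $\theta\le1$, the map $Z\mapsto\mathcal F(W^*(\xi)+Z)$ is Lipschitz on the unit ball of $\|\cdot\|_\theta$, with a constant $C_1=C_1(\eps,\tau_0)$.

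(a) For $v=y$, Cauchy's estimates bound $\|Z(z_0)\|_{3/4}$ and $\|g(\xi)\|_{3/4}$ by $C\eta$. Consider holomorphic functions on the disc $|z-z_0|<|z_0|-\eps$, with the norm
\[
\sup_ze^{-2C_1|z-z_0|}\,\|Z(z)\|_{3/4-|z-z_0|/32}.
\]
The disc has radius less than $2$. By \eqref{ovs}, the right side of \eqref{duh}, integrated along radii, is a contraction of the ball of radius $e^{-4C_1}$ when $\eta$ is small. Its fixed point gives a solution $W^*+Z$ of \eqref{first}. The Taylor coefficients of a solution at $x_1=z_0$ are determined by its value there. Hence $W^*+Z$ continues $W[y]$.

(b) The argument is a nonlinear form of Ostrowski's overconvergence. Put $c_n=\partial_1^ny(i,\cdot)/n!$. By (a), $|c_n|\le C(1-\eps)^{-n}$ on $D_{1/2}$. If (b) fails, then
\begin{equation}\label{gap}
|c_n|\le e^{-5\eps L}\quad\text{on }D_{1/4},\qquad L<n\le2L+4 .
\end{equation}
Let $v=\sum_{n\le L}c_n(x_1-i)^n$. Then $\cN(v)$ is a polynomial in $x_1-i$ of degree at most $2L$. Its coefficients of order at most $2L$ differ from those of $\cN(y)$ by linear and quadratic terms in $c_0,\dots,c_{2L+4}$ and their derivatives. Each such term contains one of the coefficients in \eqref{gap}. The Taylor polynomials of $\cN(y)$ are bounded by $C\eta$ for $|x_1-i|\le2$. Thus, on $\{|x_1-i|\le1+\eps\}\times D_{1/6}$,
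\[
|\cN(v)|\le C\eta+CL^6\Bigl(\frac{1+\eps}{1-\eps}\Bigr)^{2L}e^{-5\eps L}\le C\eta
\]
for large $L$.

Apply \eqref{duh} to $v$ along the path that descends from $i$ to $i\eps$ and then runs once around the circle $|x_1|=\eps$. This path lies in $|x_1-i|\le1+\eps$ and has length less than $2$. At $x_1=i$ we have $W[v]=W[y]$. Let $e(s)$ be the norm $\|Z\|_{1/8-s/32}$ at arc length $s$. Then $e(s)\le C\eta+C_1\int_0^se$ as long as $e\le1$. So $e\le C\eta$ on the whole path, if $\eta$ is small.

In particular $|v-y^*|\le1$ on the circle, at $(x',t)=(0,t_0)$. Since $v$ is a polynomial in $x_1$,
\[
12\pi=\Bigl|\oint_{|x_1|=\eps}(v_1-y_1^*)\dd x_1\Bigr|\le2\pi\eps ,
\]
a contradiction.
\end{proof}

\section{Realization of the Pole by Flows in the Given Domain}\label{S:real}

\subsection{Approximation by a periodic solution}

We first approximate $y^*$ by a solution that decays exponentially as $\im x_1\to+\infty$. Put
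\[
\hgt(x)=\im x_1-\frac23-\frac{|\im x_2|}{100R},\qquad\cT=\{x\in\CC^d:\hgt(x)>0\}.
\]
The set $\cT$ is convex and invariant under real translations, and $\hgt\ge\frac1{20}$ on $D$.

\begin{lem}\label{L:seed}
There is an absolute $\tau>0$ with the following property. Let $t_0=\tau/2$, $0<\tau_0<t_0$ and $\eta>0$. Then there are $\kappa>0$ and functions $\psi,P$, continuous on $\cT\times\{\re t\ge0,\ |t|\le\tau\}$ and holomorphic in its interior, such that:
\begin{itemize}
\item $U=\nabla^\perp\psi$ and $P$ solve the unforced Navier--Stokes equations;
\item $\psi$, $\partial_t\psi$, $P$ and each of their $x$-derivatives are $O(e^{-\kappa\hgt(x)})$;
\item $|U-y^*|\le\eta/2$ on $D$.
\end{itemize}
\end{lem}

\begin{proof}
Let $0<\mu\le\kappa/(100R)$. We look for
\[
\psi=\frac1\mu\sum_{n\ge1}\sum_{|l|\le n}c_{n,l}(t)\,e^{i\kappa nx_1+i\mu lx_2},\qquad
\psi|_{t=0}=-6i\kappa\,\frac{\sin\mu x_2}{\mu}\sum_{n\ge1}e^{i\kappa nx_1}.
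\]
Thus $c_{n,\pm1}(0)=\mp3\kappa$, and the other coefficients vanish initially. With $k=(\kappa n,\mu l)$, the vorticity equation $\partial_t\Delta\psi+\nabla^\perp\psi\cdot\nabla\Delta\psi=\Delta^2\psi$ reads
\begin{equation}\label{tri}
\dot c_{n,l}+|k|^2c_{n,l}=\kappa\sum_{k'+k''=k}(n'l''-l'n'')\frac{|k''|^2}{|k|^2}\,c_{n',l'}\,c_{n'',l''}.
\end{equation}
This system is triangular in $n$. Its solutions are entire in $t$, odd in $l$, and converge as $\mu\to0$.

{\bf Step 1: a bound uniform in $\kappa$ and $\mu$.} Since $k'\cdot k''\ge0$, we have $|k''|\le|k|$. Integration along rays gives $|c_{n,l}(t)|\le m_{n,l}(|t|)$ for $\re t\ge0$, where
\[
\dot m_{n,l}=2\kappa\sum n'|l''|\,m_{n',l'}\,m_{n'',l''},\qquad m_{n,l}(0)=|c_{n,l}(0)| .
\]
Consider the power series $\mathcal M(s,X,Y)=\sum m_{n,l}(s)e^{\kappa n(X-1/2)+|l|Y}$, with the sum restricted to $n\le n_0$ for an arbitrary $n_0$. Write $\ll$ for coefficientwise domination. Since $|\mathcal M(0,X,Y)|\le31$ for $|X|,|Y|\le\frac14$, we have
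\[
\partial_s\mathcal M\ll2\,\partial_X\mathcal M\,\partial_Y\mathcal M,\qquad \mathcal M(0,X,Y)\ll\frac{31}{1-4(X+Y)} .
\]
So $\mathcal M$ is dominated by the solution of the corresponding equalities, which is analytic at the origin by the Cauchy--Kovalevskaya theorem. Hence there are absolute constants $\tau,\sigma_0,C>0$ with
\begin{equation}\label{maj}
\sum_{n,l}m_{n,l}(\tau)\,e^{-\kappa n/2+\sigma_0|l|}\le C .
\end{equation}
On $\cT$ we have $|e^{i\kappa nx_1+i\mu lx_2}|\le e^{-\kappa n(2/3+\hgt(x))}$. This gives the convergence of the series and the stated decay. The field $\partial_tU+U\cdot\nabla U-\Delta U$ is curl-free and has only frequencies with $n\ge1$. It therefore equals $-\nabla P$ for a series $P$ of the same kind.

{\bf Step 2: the limit $\mu\to0$.} By oddness,
\[
\psi=2i\sum_{n,l\ge1}c_{n,l}\,\frac{\sin\mu lx_2}{\mu}\,e^{i\kappa nx_1}.
\]
By \eqref{maj} and dominated convergence, $\psi\to x_2F_\kappa(x_1,t)$ locally uniformly for $\im x_1>\frac12$, and $|F_\kappa|\le C$ independently of $\kappa$. The limit solves the vorticity equation. Thus $F=F_\kappa$ solves the Proudman--Johnson equation \cite{PJ}
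\[
\partial_tF''+F'F''-FF'''=F'''' .
\]
Writing $F_\kappa=-i\kappa\sum_nb_n(\kappa^2t)e^{i\kappa nx_1}$, this becomes
\begin{equation}\label{pj}
\dot b_n+n^2b_n=\frac1{2n}\sum_{j=1}^{n-1}(2j-n)^2\,b_j\,b_{n-j},\qquad b_n(0)=6 .
\end{equation}

{\bf Step 3: the limit $\kappa\to0$.} We have $\sum_{j=1}^{n-1}(2j-n)^2=n(n-1)(n-2)/3$. For $b_n=6q^n$, the right side of \eqref{pj} therefore equals $(n-1)(n-2)b_n$. So $6e^{-3nt}$ is a subsolution and $6$ is a supersolution. By induction on $n$,
\[
6e^{-3nt}\le b_n(t)\le6\qquad(t\ge0).
\]
For real $t\in[0,\tau]$ it follows that $F_\kappa(x_1,t)-F_\kappa(x_1,0)=O(\kappa)$. Also
\[
F_\kappa(x_1,0)\to-6i\int_0^\infty e^{i\xi x_1}\dd\xi=\frac6{x_1}.
\]
By Vitali's theorem, $F_\kappa\to6/x_1$ locally uniformly for $\im x_1>\frac12$, $\re t>0$, $|t|<\tau$. It remains to choose $\kappa$ small, and then $\mu$ small.
\end{proof}

\subsection{Insertion in $\Omega$ with prescribed position and slope}

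For small $a=(a_1,a')\in\CC^d$, let $O_a$ be a complex orthogonal matrix, holomorphic in $a$, with $O_0=\mathrm{Id}$ and with first row $(1,a')/\sqrt{1+a'\cdot a'}$. It can be obtained by the Gram--Schmidt process for the bilinear dot product. Put
\begin{equation}\label{motion}
M_ax=O_a(x+a_1\eo),\qquad \phi(x,a)=x_1+a_1+a'\cdot x' .
\end{equation}
Then $(M_ax)_1=\phi(x,a)/\sqrt{1+a'\cdot a'}$.

Let $\BB_\rho$ denote the real ball of radius $\rho$ about $0$. After a translation and a Navier--Stokes dilation, we may assume that $\overline{\BB}_4\subset\Omega$, and that $f$ extends to a bounded holomorphic function on the complex ball of radius $4$. We keep $t_0=\tau/2$.

\begin{prop}\label{P:real}
There are $\tau_0\in(0,t_0)$ and $\delta,r_0>0$ with the following property. For every $\eta>0$ and all large $\Lambda$ there are complex data $y_0^a$, $|a|<r_0$, with $\|y_0^a\|_V\le1$, such that the rescaled solutions
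\[
Y^a(x,t)=\Lambda^{-1}\bigl(S(t/\Lambda^2)y_0^a\bigr)(x/\Lambda-i\delta\eo)
\]
satisfy the following.

{\rm(i)} For $t$ near the disc $|t-t_0|\le\tau_0$, the field $Y^a(\cdot,t)$ continues holomorphically to a convex open set. This set contains the complex unit ball about $i\Lambda\delta\eo$, and all $x$ with $(M_ax,t_0)\in D$. The continuation is jointly holomorphic in $(x,t,a)$.

{\rm(ii)} The field $O_aY^a(M_a^{-1}x,t)$ is $\eta$-close to the pole.
\end{prop}

\begin{proof}
We solve \eqref{NS} on complex deformations of $\Omega$. This is the parameter trick used to prove analyticity in parabolic problems; see \cite{An}.

{\bf Step 1: the deformed equation.} Fix $\chi\in C_c^\infty(\BB_2)$ with $0\le\chi\le1$ and $\chi=1$ on $\BB_1$. For a complex affine map $G$, write $[G]=\sup_{\BB_2}|Gx-x|$. When $[G]$ is small, put
\[
\Psi_G(x)=x+\chi(x)(Gx-x),\qquad\Psi_G^*y=(\det D\Psi_G)(D\Psi_G)^{-1}\,y\circ\Psi_G .
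\]
This Piola transform preserves the divergence-free condition. By the chain rule, \eqref{NS} becomes an equation for $v=\Psi_G^*y(\cdot,\zeta t)$ and $\pi=p(\Psi_G(\cdot),\zeta t)$:
\begin{equation}\label{def}
\partial_tv-\Delta v+\nabla\pi=\mathcal E_{G,\zeta}(v,\pi)-B_G(v,v)+\Psi_G^*f,\qquad\dv v=0,\quad v|_{\partial\Omega}=0 .
\end{equation}
Here $\mathcal E_{G,\zeta}$ is linear in $(v,\nabla v,\nabla^2v,\partial_tv,\nabla\pi)$, with coefficients of size $O([G]+|\zeta-1|)$. The term $B_G$ is bilinear, and $|B_G(v,w)|\le C|v|(|w|+|\nabla w|)$. All coefficients are holomorphic in $(G,\zeta)$. The computation holds for every strong solution when $(G,\zeta)$ is real. For complex $(G,\zeta)$ it holds wherever the solution is holomorphic.

Let $\|\cdot\|_{(\vartheta)}$ be the $L^2$ norm on $\Omega\times(0,T)$ with weight $e^{-2\vartheta t}$, where $\vartheta\ge1$. By the spectral theorem and $H^2$ regularity, the Stokes problem with zero initial datum and right side $F$ satisfies
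\begin{equation}\label{mr}
\|(w,\pi)\|_X:=\|(\partial_tw,\nabla^2w,\nabla\pi)\|_{(\vartheta)}+\vartheta^{1/2}\|\nabla w\|_{(\vartheta)}+\vartheta\|w\|_{(\vartheta)}\le C_\Omega\|F\|_{(\vartheta)} .
\end{equation}
The constant is independent of $\vartheta$ and $T$. On the torus we impose no condition on the mean here.

Fix $\delta_0\in(0,\frac12)$ so that $C_\Omega\|\mathcal E_{G,\zeta}(w,\pi)\|_{(\vartheta)}\le\frac14\|(w,\pi)\|_X$ whenever $[G]<\delta_0$ and $|\zeta-1|<\delta_0$. Set $\tau_0=\delta_0t_0/2$ and $\delta=\delta_0/10$, and let $r_0$ be a sufficiently small multiple of $\delta$. These choices do not depend on $\eta$.

{\bf Step 2: an approximate solution.} Take $\psi,U,P$ from Lemma \ref{L:seed}. Put
\[
\xi_a(x)=M_a\bigl(\Lambda(x+i\delta\eo)\bigr),\qquad U^a(x,t)=\Lambda O_a^{-1}U(\xi_a(x),\Lambda^2t).
\]
This is an exact unforced solution on the convex set $\cT_a=\xi_a^{-1}(\cT)$, with pressure $P^a=\Lambda^2P(\xi_a(x),\Lambda^2t)$. On the complex $\delta/4$-neighborhood of $\BB_4$ we have $\hgt(\xi_a(x))\ge\delta\Lambda/4$ for large $\Lambda$. There the solution is $O(e^{-c\Lambda})$, together with its derivatives.

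We can write $U^a=\mathsf J_a\nabla\psi^a$, where $\psi^a=\psi(\xi_a(x),\Lambda^2t)$ and $\mathsf J_a$ is a constant antisymmetric matrix. Take $\chi_0\in C_c^\infty(\BB_4)$ with $\chi_0=1$ on $\BB_3$, and define
\[
\tilde U^a=\mathsf J_a\nabla(\chi_0\psi^a),\qquad y_0^a=\tilde U^a(\cdot,0).
\]
These fields are solenoidal and compactly supported, and $\|y_0^a\|_V=O(e^{-c\Lambda})$.

Consider the open parameter set
\[
\mathcal P=\bigl\{(a,G,\zeta):|a|<r_0,\ [G]<\delta_0,\ |\zeta-1|<\delta_0,\ G(\overline{\BB}_2)\subset\cT_a\bigr\}.
\]
For fixed $a$ it is convex in $(G,\zeta)$ and contains $(\mathrm{Id},1)$. Since $\cT_a$ is convex, $\Psi_G(\overline{\BB}_2)\subset\cT_a$ for all parameters in $\mathcal P$.

Let $T=t_0/\Lambda^2$. The field $\bar v=\Psi_G^*\tilde U^a(\cdot,\zeta t)$ is well defined on $\Omega\times[0,T]$, and
\[
|\bar v|\le C\Lambda,\qquad|\nabla\bar v|\le C\Lambda^2 .
\]
With the pressure obtained from $\chi_0P^a$, it solves the unforced version of \eqref{def} exactly in $\BB_3$, and up to $O(e^{-c\Lambda})$ elsewhere.

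{\bf Step 3: the correction.} We seek $v=\bar v+w$ with $w(0)=0$. We abbreviate by $\|w\|_X$ the norm of $w$ and its pressure. Take $\vartheta=C_*\Lambda^2$. Then
\[
\|B_G(\bar v,w)+B_G(w,\bar v)\|_{(\vartheta)}\le CC_*^{-1/2}\|w\|_X\le\frac1{4C_\Omega}\|w\|_X
\]
for a large $C_*$ independent of $\Lambda$. Since $\vartheta T=C_*t_0$, the weight is comparable to $1$. The norm of $X$ thus controls those of $L^2_tL^\infty_x$ and $L^\infty_tH^1_x$, and
\[
\|B_G(w,\tilde w)\|_{(\vartheta)}\le C\|w\|_X\|\tilde w\|_X .
\]
The source terms have norm at most $CT^{1/2}\le C/\Lambda$. For large $\Lambda$, \eqref{mr} and the contraction principle give a solution with $\|w\|_X\le C/\Lambda$, holomorphic in the parameters. In particular
\begin{equation}\label{wT}
\|w(T)\|_{L^2}\le C\Lambda^{-2}\quad\text{uniformly on }\mathcal P .
\end{equation}

{\bf Step 4: identification.} Put $y^a(t)=S(t)y_0^a$. Let $G'$ be the linear part of $G$, and set $e_G=(\det G')^{-1}G'w(T)\in L^2(\BB_1)$. For real $(G,\zeta)$ near $(\mathrm{Id},1)$, uniqueness of strong solutions gives
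\begin{equation}\label{ident}
e_G(x)=(y^a-U^a)(Gx,\zeta T),\qquad x\in\BB_1 .
\end{equation}
By (F1), this remains true for complex $\zeta$.

Write $G_\beta=G(\cdot+\beta)$. By \eqref{ident}, the identity
\begin{equation}\label{trans}
\partial_x^\alpha e_G=\partial_\beta^\alpha e_{G_\beta}\big|_{\beta=0}
\end{equation}
holds in the sense of distributions for real $G$ near $\mathrm{Id}$. By holomorphy it holds throughout $\mathcal P$. Hence $e_G$ is holomorphic with values in $H^2(\BB_1)\subset C(\BB_1)$.

For real $G$ near $\mathrm{Id}$, the value $e_G(0)$ depends on $G$ only through $G0$. Its derivative with respect to $G'$ therefore vanishes identically. By convexity, $e_G(0)$ is a holomorphic function of $(a,G0,\zeta)$. Adding $U^a$, we obtain a continuation of $y^a(\cdot,\zeta T)$ to the convex set $\{G0:(a,G,1)\in\mathcal P\}$. Taking for $G$ a translation shows that this set contains the complex ball of radius $\delta/4$.

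Now let $(\xi_a(z),t_0)\in D$, and take $Gx=z+O_a^{-1}x$. Then
\[
[G]\le\delta+Cr_0+C/\Lambda<\delta_0/2,\qquad\xi_a(Gx)=\xi_a(z)+\Lambda x .
\]
As $\cT$ is invariant under real translations, $(a,G_\beta,\zeta)\in\mathcal P$ for $|\beta|\le c/\Lambda$. This proves (i). Moreover \eqref{wT}, \eqref{trans} and Cauchy's estimates give $\|e_G\|_{H^2(\BB_1)}\le C$. Hence $|(y^a-U^a)(z,\zeta T)|\le C$, that is,
\[
|O_aY^a(M_a^{-1}x,t)-U(x,t)|\le C/\Lambda\quad\text{on }D .
\]
By analytic continuation, $\cN$ applied to this field is the rescaled and rotated form of $-(\Delta-\nabla\dv)f$. This is holomorphic and $O(\Lambda^{-5})$ on any fixed bounded set. Thus (ii) holds for large $\Lambda$.
\end{proof}

\section{Proof of Theorem \ref{T:lin}}\label{S:proof}

\subsection{The lower bound}

{\bf Step 1: choice of the constants.} At $(x,a)=(i\eo,0)$, the complex mixed Hessian of $\log\phi$ is $\mathrm{diag}(1,-i,\dots,-i)$. So $\Phi=-\log|\phi|$ satisfies the hypothesis of Lemma \ref{L:rank}, with the origin moved to that point.

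Take $\tau_0,\delta,r_0$ from Proposition \ref{P:real}. Fix $r<\min(r_0,\frac1{100})$ admissible in Lemma \ref{L:rank}. We also require that, for $|a|\le r$, the map $M_a$ send the ball $|x-i\eo|\le\frac1{10}$ into the ball $|x-i\eo|\le\frac18$. Let $\eps_0$ be given by Lemma \ref{L:rank}.

Next fix $\eps>0$, small in terms of $\eps_0,r,R$ as specified in Step 2. Take $\eta$ from Proposition \ref{P:pole}, and fix $\Lambda$ as in Proposition \ref{P:real}. We take $\Lambda$ so large that the disc $\mathcal K_0=\{|\Lambda^2t-t_0|\le\tau_0\}$ lies in $\mathcal O\cap\Sigma(T_\rho)$, where $\rho=3\|\bar y\|_V+5$. From now on only $L$, $n$ and $m$ vary.

{\bf Step 2: the kernel.} Let $L$ be large. Proposition \ref{P:pole}(b), applied to $Y^0$, gives $n\in(L,2L+4]$, a time $t_*$ and a component $k$ such that
\[
K(x,a)=\frac1{n!}\,\partial_1^nY_k^a(x,t_*)
\]
satisfies $|K((i,x'),0)|\ge ce^{-5\eps n}$ for some $(x',t_*)\in D_{1/4}$.

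Let $(x,a)$ be within $r$ of $(i\eo,0)$. Apply Proposition \ref{P:pole}(a) to $O_aY^a\circ M_a^{-1}$, with $z_0=(M_ax)_1$. By \eqref{motion}, the function $z\mapsto Y^a(x+z\eo,t_*)$ is holomorphic and bounded for $|z|<|\phi(x,a)|-2\eps$. Since $|\phi|\ge0.9$,
\[
|K(x,a)|\le C\bigl(|\phi|-2\eps\bigr)^{-n}\le C_2e^{3\eps n}|\phi(x,a)|^{-n},\qquad C_2\ge1 .
\]
Hence $\sigma=C_2^{-1}e^{-3\eps n}\phi^nK$ is holomorphic, and $|\sigma|\le1$.

The same bound holds for $a=0$, $x_1=i$ and $\max_{j\ge2}|x_j|<R/2$. On this polydisc, $|\sigma|\ge e^{-9\eps n}$ at some point with $\max_{j\ge2}|x_j|\le R/4$. By Lemma \ref{L:prop}, $|\sigma|\ge e^{-C_3\eps n}$ at some point with $|x'|\le r/20$, where $C_3$ depends only on $r$ and $R$. The condition imposed on $\eps$ is $C_3\eps\le\eps_0$.

Lemma \ref{L:rank} now gives $N\ge cn^d$ points for which \eqref{rank} holds. Given a large $m$, take $L=\lceil Cm^{1/d}\rceil$ with $C$ such that $N\ge2m$, and keep $2m$ of the parameters $a_j$. Note that $n\le Cm^{1/d}$.

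{\bf Step 3: return to real space.} Let $\mathcal Z$ be the convex hull of the open balls $|x-i\eo|<\frac1{10}$ and $|x-i\Lambda\delta\eo|<\frac12$. By Proposition \ref{P:real}(i) and compactness, the fields $Y^a(\cdot,t)$ are uniformly bounded on $\mathcal Z$ for $|a|\le r$ and $|t-t_0|\le\tau_0$.

Let $F=\sum_{j\le2m}c_jY^{a_j}(\cdot,t_*)$ with $\sum|c_j|=1$. By \eqref{rank} and Cauchy's estimate, $|F|\ge e^{-Cn}$ somewhere in the ball $|x-i\eo|\le\frac1{15}$. Apply Lemma \ref{L:prop} on $\mathcal Z$, with a cube in $i\Lambda\delta\eo+\R^d$, which corresponds to physical space. With Jensen's inequality this gives
\[
\Bigl\|\sum_{j\le2m}c_j\,S(t_*/\Lambda^2)y_0^{a_j}\Bigr\|\ge e^{-Cn}\sum_{j\le2m}|c_j| .
\]
Each of these $2m$ vectors is therefore at distance at least $e^{-Cn}$ from the span of the others. Their exterior product has norm at least $e^{-2mCn}$.

{\bf Step 4: return to $\cV$ and to real times.} For $|z_1|,|z_2|<2$, put
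\[
y_j(z)=\bar y+z_1(\re y_0^{a_j}-\bar y)+z_2\im y_0^{a_j},\qquad
\Gamma(z,t)=\frac1{2m}\log\Bigl\|\bigwedge_{j\le2m}S(t)y_j(z)\Bigr\| .
\]
By (F1), $\Gamma(\cdot,t_*/\Lambda^2)$ is plurisubharmonic and bounded above independently of $m$. By Step 3 it is at least $-Cn$ at $z=(1,i)$.

Choose a real square about $z=0$, independent of $m$, on which all $y_j(z)$ belong to $\cV$. Lemma \ref{L:prop} gives a point $z$ of this square with $\Gamma(z,t_*/\Lambda^2)\ge-Cn$. By (F2), $\Gamma(z,\cdot)$ is subharmonic and bounded above on $\mathcal O$. Lemma \ref{L:prop}, with the compact set $\mathcal K_0$, now yields
\begin{equation}\label{vol}
\int_I\Gamma(z,t)\dd t\ge-Cn .
\end{equation}

{\bf Step 5: conclusion.} Let $e(t)=\max_j\dist(S(t)y_j(z),E(t))$, which is bounded. Split each factor of the exterior product into its components in $E(t)$ and $E(t)^\perp$. Terms with more than $m$ factors in $E(t)$ vanish.The product thus has norm at most $C^me(t)^m$, and $\Gamma(z,t)\le C+\frac12\log e(t)$. By \eqref{vol} and Jensen's inequality, $\int_Ie(t)^2\dd t\ge e^{-Cn}$. For some $j$ we therefore have
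\[
\int_I\dist\bigl(S(t)y_j(z),E(t)\bigr)^2\dd t\ge\frac{e^{-Cn}}{2m}\ge e^{-Cm^{1/d}} .
\]
This is \eqref{barrier} for large $m$. The remaining values of $m$ follow by monotonicity. \qed

\subsection{The upper bound in the analytic case}

We use the following known result. If $\partial\Omega$ is analytic or empty and $f$ is analytic on $\overline\Omega$, then strong solutions are real analytic on $\overline\Omega$ at every positive time; see \cite{Ka} for the interior and \cite{Ko} up to the boundary. The closed sets
\[
\bigl\{(y_0,t)\in\cV\times I:\|\partial^\alpha S(t)y_0\|_{L^\infty}\le k^{|\alpha|+1}\alpha!\ \text{ for all }\alpha\bigr\},\qquad k\ge1,
\]
therefore cover $\cV\times I$. By Baire's theorem, one of them contains a product $\cV'\times I'$ of a ball and an interval.

On this product, piecewise Taylor polynomials of degree $\ell$ on a fixed fine partition of $\Omega$ approximate the solutions to within $C2^{-\ell}$. They span a space of dimension at most $C\ell^d$. Projecting onto $\cH$ gives spaces $E_m$ of dimension at most $m$, with error at most $Ce^{-cm^{1/d}}$ on $\cV'\times I'$.

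Let $y_0'$ be the center of $\cV'$, and let $y_0\in\cV$. By (F2), the component of $S(t)(y_0'+z(y_0-y_0'))$ orthogonal to $E_m$ is holomorphic and bounded on a fixed connected neighborhood of $[0,1]\times I$. Its norm is at most $Ce^{-cm^{1/d}}$ on a fixed real square near $\{0\}\times I'$. Lemma \ref{L:prop} transfers this bound, with a smaller $c$, to $\{1\}\times I$. This proves Theorem \ref{T:lin}(ii). \qed

\end{document}
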